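# Finite-sample calibration and exact minimax power of the score test for publication bias under the Copas selection model

Claude

*Autonomous unpublished manuscript*

## Abstract

Publication bias can invalidate a meta-analysis, and the Copas selection model is a standard description of how it arises. Duan et al. (2020) test for it by maximizing a squared score statistic over two selection parameters that vanish under the null hypothesis. Under regularity conditions, they show that the statistic converges weakly to the supremum of a squared Gaussian process. We strengthen this theorem in three ways. First, we bound the errors of the Gaussian approximation and of a parametric bootstrap in finite samples. The bounds hold for every nonconstant set of standard errors, every between-study variance including zero, and every search region in the natural parameter space. Second, we show that the unrestricted statistic diverges, and that after subtracting $2\log\log n+\log\log\log n$ it has a Gumbel limit determined by one tail index of the standard errors. Third, for standard errors bounded away from zero and infinity, the unrestricted test attains the exact asymptotic minimax power above the detection boundary, whereas every fixed compact search region has trivial worst-case power there.

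## 1 Introduction

A meta-analysis can only combine the studies that reach the literature. When publication depends on the findings, the pooled estimate is biased. The usual diagnostics look for asymmetry in the funnel plot (Begg and Mazumdar, 1994; Egger et al., 1997), but they do not model the process that suppresses studies.

Selection models describe that process directly. In the model of Copas and Shi (2000), publication depends on the precision of a study and on a latent variable correlated with its sampling error. Later work has developed likelihood, Bayesian and empirical likelihood estimators for versions of this model (Ning et al., 2017; Bai et al., 2020; Li et al., 2022). Testing is non-standard, because the selection parameters are absent under the null hypothesis (Davies, 1977, 1987). Duan et al. (2020) maximized a squared score statistic over these parameters, derived a weak limit, and proposed a bootstrap. Their simulations suggested that little power is lost by not knowing the selection parameters.

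That limit theorem gives no error bound, does not describe what happens as the search region grows, and says nothing about power. Recent general theory does not settle these points. Ekvall et al. (2026), extending Andrews (2001), allow unidentified nuisance parameters, boundary points and singular information, but assume that the score process has a tight limit. Shedden and Ekvall (2026) obtain uniform limits for score statistics near a boundary, without a supremum over unidentified parameters.

Extreme value limits are known in other non-regular problems. Examples are standardized partial sums (Darling and Erdős, 1956), the onset of a linear trend (Jarušková, 1998) and normal mixtures (Liu and Shao, 2004). Power in the mixture problem was studied by Hall and Stewart (2005) and Azaïs et al. (2006). These are the closest precedents for our limit theorem. They scan over one parameter, whereas the Copas score ranges over a two-parameter family whose geometry depends on the distribution of the standard errors.

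In this paper, we replace the weak limit of Duan et al. by a finite-sample bound with an absolute constant, find the limit law of the unrestricted statistic, and prove that the resulting test is asymptotically minimax. Several ideas in the proofs are borrowed. The spectral form of the profile likelihood is as in Crainiceanu and Ruppert (2004). Measuring a location–scale search by a surface area is as in Siegmund and Worsley (1995). The truncated second moment argument, and the form of the power function it produces, are familiar from Gaussian signal detection (Ingster and Suslina, 2003).

Section 2 describes the model, the test and its null distribution. Section 3 treats power, and Section 4 is a discussion. Conditions and proofs are in the Supplementary Material that follows the references.

## 2 Method

### 2.1 Copas selection model

Study $i$ reports an effect size $Y_i$ with standard error $s_i$, which is treated as known. The model is
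$$Y_i=\mu_i+s_i\epsilon_i,\qquad \mu_i\sim N(\mu,\tau^2),$$
and the study is published when $\gamma_0+\gamma_1/s_i+\delta_i>0$. The pair $(\epsilon_i,\delta_i)$ is standard bivariate normal with correlation $\rho$, and is independent of $\mu_i$. Greater precision is not supposed to hinder publication, so the natural parameter space for $\gamma=(\gamma_0,\gamma_1)$ is
$$\mathbb H=\mathbb R\times[0,\infty).$$

We observe $n$ independent published studies, labelled so that $s_1\ge\dots\ge s_n$, and we condition on their standard errors. Write $\theta=\tau^2$, $v_i=\theta+s_i^2$, $x_i=1/s_i$ and $t_i=\gamma_0+\gamma_1x_i$. Up to a constant, the log-likelihood is
$$\sum_{i=1}^n\left[-\frac{\log v_i}{2}-\frac{(y_i-\mu)^2}{2v_i}-\log\Phi(t_i)+\log\Phi\left\{\frac{t_i+\rho s_i(y_i-\mu)/v_i}{(1-\rho^2s_i^2/v_i)^{1/2}}\right\}\right].$$

### 2.2 Testing for publication bias

The null hypothesis is $H_0:\rho=0$. Let $\lambda=\phi/\Phi$ and $b_i=s_i\lambda(t_i)$, and let $\bar b$ be the mean of the $b_i$ with weights $1/v_i$. The score for $\rho$ at zero is $\sum_i b_i(y_i-\mu)/v_i$, and it is orthogonal to the score for $\theta$. Profiling out $\mu$ gives the partial information and the standardized score
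$$I(\gamma;\theta)=\sum_i\frac{(b_i-\bar b)^2}{v_i},\qquad Z(\gamma;\theta)=I(\gamma;\theta)^{-1/2}\sum_i\frac{(b_i-\bar b)y_i}{v_i}.$$
Let $\hat\theta\ge0$ be a global maximum likelihood estimator under $H_0$. For a nonempty search region $\Gamma\subset\mathbb H$, put
$$T_\Gamma=\sup_{\gamma\in\Gamma}Z(\gamma;\hat\theta)^2. \tag{2.1}$$
This is the statistic of Duan et al., where we take the information estimate to be the expected information at the null fit.

Define vectors $a=(b_i/\sqrt{v_i})_i$ and $m=(1/\sqrt{v_i})_i$. Let $\Pi$ be the orthogonal projection onto $m^\perp$, and set
$$\mathbf e_\gamma=\frac{\Pi a}{|\Pi a|},\qquad G(\gamma)=\langle\mathbf e_\gamma,\varepsilon\rangle,\qquad \varepsilon\sim N(0,I_n).$$
Under $H_0$ we have $Z(\gamma;\theta)=G(\gamma)$, with $\varepsilon_i=(y_i-\mu)/\sqrt{v_i}$.

### 2.3 Finite-sample results and a parametric bootstrap procedure

Our bound involves the quantities
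$$N=\sum_{i=1}^n\Big(\frac{v_n}{v_i}\Big)^2,\qquad d^2=\frac{\min_c\sum_i(s_i-c)^2/v_i}{\sum_i s_i^2/v_i},\qquad \Lambda=1+\log\frac{n\,v_n}{d\,s_n^2}.$$
Here $N$ is an effective number of studies for estimating $\theta$, and $d$ measures the spread of the standard errors.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s_1,\dots,s_n>0$ be not all equal, let $\mu\in\mathbb R$ and $\tau\ge0$, and let $\Gamma\subset\mathbb H$ be nonempty. Under $H_0$,*
$$\sup_z\Big|\Pr(T_\Gamma\le z)-\Pr\Big\{\sup_{\gamma\in\Gamma}G(\gamma)^2\le z\Big\}\Big|\le \frac{C\Lambda^2}{\sqrt N}.$$

The bound does not depend on $\Gamma$. The region may be unbounded, and it may be chosen after looking at the standard errors. Suppose, for example, that the $s_i$ lie in a fixed compact subset of $(0,\infty)$ with sample variance bounded away from zero. Then the error is $O(n^{-1/2}\log^2n)$, uniformly over bounded $\tau\ge0$.

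A weak limit of the kind obtained by Duan et al. follows. Condition (B1) of Appendix A says that the $s_i$ are a random sample satisfying a mild restriction near zero.

**Corollary 1.** *Assume (B1) and $H_0$, and let $\Gamma$ be fixed and compact. Then $T_\Gamma$ converges weakly to $\sup_\Gamma G_\infty^2$, where $G_\infty$ is a centered Gaussian process with covariance $\lim_n\langle\mathbf e_\gamma,\mathbf e_{\gamma'}\rangle$, the correlation of the efficient scores.*

A p-value is obtained as follows.

1. Compute $T_\Gamma$ and the null estimates $(\hat\mu,\hat\theta)$.
2. Keeping the $s_i$ fixed, draw independent $y_i^*\sim N(\hat\mu,\hat\theta+s_i^2)$.
3. Refit the null model and compute $T_\Gamma^*$ from (2.1).
4. Repeat steps 2 and 3 to evaluate $p^*=\Pr^*(T^*_\Gamma>T_\Gamma)$.

The procedure of Duan et al. differs in that it also resamples the $s_i$.

**Corollary 2.** *In the setting of Theorem 1, $\sup_{0<\alpha<1}|\Pr(p^*\le\alpha)-\alpha|\le C\Lambda^2/\sqrt N$, with $C$ absolute.*

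### 2.4 Asymptotic results for the unrestricted statistic

Let $F$ be the distribution function of $1/s_i$ among published studies. Condition (B2) of Appendix A is a von Mises condition, under which $(F/F')'$ tends to some $\xi\ge0$ at the lower end point of $F$. Uniform standard errors have $\xi=1$. Folded normal standard errors, as in the simulations of Duan et al., have $\xi=0$.

Put $q(t)=t+\lambda(t)$ and $z_\xi(w)=(e^{\xi w}-1)/\xi$, with $z_0(w)=w$. For real $t,z,w$ define
$$g_t(z)=\frac{\lambda[t+z/\{2q(t)\}]}{\lambda(t)},\qquad k_t(w)=e^{w/2}g_t\{z_\xi(w)\}.$$
Let $\Sigma_\xi(t)$ be the covariance matrix of $(\partial_w\log k_t,\ \partial_t\log k_t)$ when $w$ has density proportional to $k_t^2$, and put
$$A_\xi=\int_{-\infty}^{\infty}\{\det\Sigma_\xi(t)\}^{1/2}\,dt .$$

**Theorem 2.** *Assume (B1), (B2) and $H_0$. Then $0<A_\xi<\infty$, and for every real $z$,*
$$\Pr\big(T_{\mathbb H}-2\log\log n-\log\log\log n\le z\big)\longrightarrow\exp\big(-\pi^{-3/2}A_\xi\,e^{-z/2}\big).$$
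*The same limit holds, in probability, for the conditional distribution given the $s_i$. It also holds, in probability, for the bootstrap distribution, whether or not the $s_i$ are resampled.*

Thus the unrestricted statistic has no finite weak limit without centering. The limit in Theorem 2 is free of $\mu$ and $\tau$, and depends on $F$ only through $\xi$.

## 3 Power analysis

Under the Copas model, the score $Z(\gamma;\theta)$ at the true parameters has mean exactly $\rho I(\gamma;\theta)^{1/2}$. We therefore measure the strength of publication bias by
$$\Delta=|\rho|\,I(\gamma;\theta)^{1/2}.$$
Equivalently, $\Delta^2=\min_c\sum_i(Ey_i-c)^2/v_i$. Fix $\tau\ge0$, let $R_n=(2\log\log n)^{1/2}$, and define
$$\mathcal A_n(h)=\{(\mu,\rho,\gamma):\ \mu\in\mathbb R,\ |\rho|<1,\ \gamma\in\mathbb H,\ \Delta\ge R_n+h\}.$$
This class is not restricted to small $\rho$. Below, power is conditional on the $s_i$, and limits are in probability.

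**Theorem 3.** *Assume (B1) and (B2), with the $s_i$ bounded away from zero and infinity. Let $0<\alpha<1$.*

*(a) For $h>0$, the test that rejects when $p^*\le\alpha$, with $\Gamma=\mathbb H$, satisfies*
$$\inf_{\mathcal A_n(h)}\Pr(\text{reject})\longrightarrow\alpha+(1-\alpha)\Phi(h).$$

*(b) For every real $h$, any tests of conditional size at most $\alpha+o_p(1)$ have worst-case power over $\mathcal A_n(h)$ at most $\alpha+(1-\alpha)\Phi(h)+o_p(1)$. This holds even if $\tau$ is known.*

*(c) For every real $h$ and every fixed compact $\Gamma$, the bootstrap test based on $T_\Gamma$ has worst-case power over $\mathcal A_n(h)$ at most $\alpha+o_p(1)$.*

Parts (a) and (b) give a precise form of the optimality suggested by the simulations of Duan et al. Not knowing $\gamma$ raises the required signal to $R_n$, and no test, including the likelihood ratio test, can avoid this. The threshold grows slowly: $R_{100}\approx1.75$ and $R_{1000}\approx1.97$.

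## 4 Discussion

The search region need not be restricted for the score test to be valid, since one error bound covers all regions. Its choice is a question of power. A fixed grid is reasonable when the selection parameters are known to be moderate. By Theorem 3(c), however, it can miss selection that acts sharply on the least precise studies, and the unrestricted test is optimal in the worst case.

The results have limitations. We have not evaluated the constant in Theorem 1, so it does not certify the level numerically for a given small meta-analysis. Limits on the $\log\log n$ scale are usually approached slowly, so p-values should come from the bootstrap. Theorem 3 assumes bounded standard errors, and we prove that its bound is attained only for $h>0$. Finally, all results take the normal random-effects model and the reported standard errors as correct.

# Supplementary Material

## Appendix A: Regularity conditions and standard tools

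Theorem 1 and Corollary 2 use neither of the following conditions.

**(B1)** Before ordering, the $s_i$ are i.i.d. and nondegenerate, with $Es_i^{-c}<\infty$ for some $c>0$. Either $\tau>0$ or the $s_i$ are bounded away from zero.

**(B2)** Let $x_*$ be the lower end point of $F$. Then $F(x_*)=0$, and on some interval $(x_*,x_*+c)$ the function $F$ is $C^2$ with $F'>0$. On this interval $\ell=F/F'$ satisfies $\ell'\ge0$. For some $\xi\ge0$ and $\beta\in(0,1]$,
$$\ell'(x)=\xi+O(|\log F(x)|^{-\beta})\qquad\text{as }x\downarrow x_*.$$

Since $\ell'=1-FF''/F'^2$, condition (B2) holds with $\xi=1$ if $s_i$ has a $C^1$ density that is positive at a finite upper end point. It holds with $\xi=1/(2k)$ if $s_i^{-2}$ is gamma with shape $k$.

In terms of the hazard rate $H$ of $s_i$, we have $\ell'(1/s)=2/\{sH(s)\}+H'(s)/H(s)^2$. A folded normal density, with or without the publication factor $\Phi(\gamma_0+\gamma_1/s)$, has $H\asymp s$ and $0\le H'\le C$ for large $s$. So (B2) holds for it with $\xi=0$ and $\beta=1$.

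We write $c,C$ for positive constants that may change between occurrences. Let $X$ be an isonormal Gaussian process on a Hilbert space. We use four known results.

**(G1)** (Dudley's and Borell's inequalities; see van der Vaart and Wellner, 1996.) Suppose the elements of $\mathcal F$ have norm at most $\sigma\le1$, and $\mathcal F$ is covered by $(A/\kappa)^V$ balls of radius $\kappa$ for every $\kappa\le1$, where $A\ge3$ and $V\ge1$. Then $S=\sup_{\mathcal F}|X|$ satisfies $ES\le C\sigma\{V\log(A/\sigma)\}^{1/2}$ and $\Pr(S>ES+\sigma z)\le e^{-z^2/2}$ for $z>0$.

**(G2)** (Chernozhukov et al., 2014, Corollary 2.1.) If $\mathcal F$ is a separable set of unit vectors and $S<\infty$ almost surely, then $\sup_z\Pr(|S-z|\le\kappa)\le4\kappa(ES+1)$.

**(G3)** (Chan and Lai, 2006, Theorem 2.1; the constant is evaluated by Cheng and Xiao, 2016, Lemma 2.3.) Let $f$ be an injective $C^1$ map from a neighborhood of a compact rectangle $Q\subset\mathbb R^2$ into the unit sphere. Suppose the Gram matrix $\Sigma$ of its partial derivatives is nonsingular. Then, as $r\to\infty$,
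$$\Pr\{\sup_QX(f)>r\}\sim(2\pi)^{-3/2}re^{-r^2/2}\int_Q(\det\Sigma)^{1/2}.$$

**(G4)** (Leadbetter et al., 1983, Section 11.1.) Consider two Gaussian vectors with standard normal coordinates and correlations $\varrho_{jk}$ and $\varrho'_{jk}$. Suppose both correlations are at most $\varrho_0<1$ in absolute value wherever they differ. Then the probabilities that all coordinates lie in $[-r,r]$ differ by at most $C(\varrho_0)\,e^{-r^2/(1+\varrho_0)}\sum_{j<k}|\varrho_{jk}-\varrho'_{jk}|$.

We also need some properties of $\lambda$. We have $\lambda'=-\lambda q$. The numbers $q(t)$ and $q'(t)=1-\lambda(t)q(t)$ are the mean and variance of a $N(t,1)$ variable conditioned to be positive. Hence $0<q'<1$, and $\lambda$ is decreasing, log-concave and 1-Lipschitz. It is also convex (Sampford, 1953). Log-concavity and convexity give
$$g_t(z)\le e^{-z/2},\qquad |g_t'(z)|\le g_t(z-1)\le Ce^{-z/2}. \tag{A.1}$$
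As $t\to\infty$, $q(t)\sim t$ and $q'(t)\to1$. For $t<0$ we have $q(t)<1/|t|$, and the expansion of Mills' ratio gives
$$q(t)=|t|^{-1}+O(|t|^{-3}),\qquad q'(t)=t^{-2}+O(t^{-4})\qquad(t\to-\infty). \tag{A.2}$$

## Appendix B: Proofs of Theorem 1 and its corollaries

Constants here are absolute, except in the proof of Corollary 1. Put $\omega(x)=(1+\theta x^2)^{-1/2}$. Then $a_i=\omega(x_i)\lambda(t_i)$, which is positive and nonincreasing in $i$.

**Lemma 1.** *(a) $|\Pi a|\ge d|a|$ for all $\gamma\in\mathbb H$.*

*(b) Suppose $a_i/|a|\le M_i$ for all $i$ and all $\gamma$ in some set. For $\kappa\le1$, the corresponding vectors $\mathbf e_\gamma$ are covered by $\{C|M|/(d\kappa)\}^C$ balls of radius $\kappa$. One may always take $M_i=i^{-1/2}$.*

*Proof.* (a) Let $E$ and $\tilde E$ denote averages over $i$ with weights proportional to $1/v_i$ and $s_i/v_i$. The sequences $s_i$ and $\lambda(t_i)$ are similarly ordered. Chebyshev's association inequality and Jensen's inequality give
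$$E(s^2\lambda^2)=Es\,\tilde E(s\lambda^2)\ge Es\,\tilde Es\,(\tilde E\lambda)^2=\frac{Es^2}{(Es)^2}\{E(s\lambda)\}^2 .$$
Hence $|\Pi a|^2/|a|^2=1-(Eb)^2/Eb^2\ge1-(Es)^2/Es^2=d^2$.

(b) The functions $\phi,\Phi$ form a Pfaffian chain, so $\lambda$ is definable in an o-minimal expansion of the real field (Wilkie, 1999). Definable families of sets in such a structure have finite VC dimension (Laskowski, 1992). The functions $i\mapsto c\lambda(\gamma_0+\gamma_1x_i)$, indexed by $(c,\gamma)$, therefore form a VC-subgraph class whose index is bounded by an absolute constant.

Any subclass has $L^2$ covering numbers at most $(C\|\text{envelope}\|/\kappa)^C$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Applying this with the measure that gives mass $\omega(x_i)^2$ to $i$ covers the vectors $a/|a|$. By (a), the map $a/|a|\mapsto\mathbf e_\gamma$ is $2/d$-Lipschitz. Finally, monotonicity gives $ia_i^2\le|a|^2$. ∎

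**Lemma 2.** *If $\sqrt N\ge C_0\Lambda^2$ with $C_0$ large enough, then under $H_0$, with probability at least $1-2/n$,*
$$|\hat\theta-\theta|\le\eta v_n,\qquad\eta=C\Lambda/\sqrt N.$$

*Proof.* Let $\sigma_1^2\le\dots\le\sigma_{n-1}^2$ be the eigenvalues of $\operatorname{diag}(s_i^2)$ compressed to the space of contrasts. They interlace: $s_{n+1-j}^2\le\sigma_j^2\le s_{n-j}^2$. In the eigenbasis, minus twice the profile log-likelihood at $\theta'$ is
$$Q(\theta')=\sum_j\Big\{\log(\theta'+\sigma_j^2)+\zeta_j^2\,\frac{\theta+\sigma_j^2}{\theta'+\sigma_j^2}\Big\}+\mathcal R(\theta').$$
Here the $\zeta_j$ are independent standard normals, and $\mathcal R(\theta')=\sum_i\log(\theta'+s_i^2)-\sum_j\log(\theta'+\sigma_j^2)$. Interlacing gives $0\le\mathcal R'(\theta')\le1/(\theta'+s_n^2)$. It also shows that $w_j=v_n/(\theta+\sigma_j^2)$ satisfies $w_j\le1$ and $\sum_jw_j^2\ge N-1$.

By Bernstein's inequality, with probability at least $1-2/n$ we have $|\sum_{j\le k}(\zeta_j^2-1)|\le C(\sqrt{k\Lambda}+\Lambda)$ for all $k$. On this event, summation by parts shows that every nonnegative nonincreasing vector $p$ satisfies
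$$\Big|\sum_jp_j(\zeta_j^2-1)\Big|\le C\sqrt\Lambda\sum_j\frac{p_j}{\sqrt j}+C\Lambda p_1\le C\Lambda|p|. \tag{B.1}$$

Let $h=|\hat\theta-\theta|/v_n$. If $\hat\theta>\theta$, take $p_j=hw_j/(1+hw_j)$. Then
$$0\ge Q(\hat\theta)-Q(\theta)\ge\sum_j\{-\log(1-p_j)-p_j\zeta_j^2\}\ge|p|^2/2-C\Lambda|p|.$$
Since $|p|\ge\sqrt{N-1}\,h/(1+h)$, the claim follows.

If $\hat\theta<\theta$, take $p_j=-\log(1-hw_j)$, so that $|p|\ge h\sqrt{N-1}$. Put $p_*=-\log(1-h)\le\log(v_n/s_n^2)\le\Lambda$. Then
$$p_1\le p_*\le h(1+p_*)\le2\Lambda|p|/\sqrt{N-1}.$$
Applying (B.1) to $(p_j)$ and to $(p_j^2)$ gives
$$0\ge\sum_j\{(e^{p_j}-1)\zeta_j^2-p_j\}-p_*\ge\frac{|p|^2}2-C\Lambda(1+p_*)|p|-p_*\ge\frac{|p|^2}4-C\Lambda|p|.$$
The last step uses $\sqrt N\ge C_0\Lambda^2$. Again $|p|\le C\Lambda$, and the claim follows. ∎

**Proof of Theorem 1.** We may assume $\sqrt N\ge C_0\Lambda^2$, since otherwise the bound is trivial. Then $\eta$ is small. For $\theta'\ge0$ define
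$$D=\operatorname{diag}\Big(\frac{v_i}{\theta'+s_i^2}\Big),\qquad \tilde{\mathbf e}=\mathbf e_\gamma-\frac{\langle D\mathbf e_\gamma,m\rangle}{\langle Dm,m\rangle}m,\qquad \mathbf e_{\gamma,\theta'}=\frac{D\tilde{\mathbf e}}{|D^{1/2}\tilde{\mathbf e}|}.$$
Direct substitution shows that, for any data,
$$Z(\gamma;\theta')=\big\langle\mathbf e_{\gamma,\theta'},\ \{(y_i-\mu)/\sqrt{v_i}\}_i\big\rangle. \tag{B.2}$$

For $|\theta'-\theta|\le v_n/2$, the vector $\mathbf e_{\gamma,\theta'}$ is a Lipschitz function of $(\mathbf e_\gamma,\theta'/v_n)$ with an absolute constant, and it equals $\mathbf e_\gamma$ at $\theta'=\theta$. Consider the differences $\mathbf e_{\gamma,\theta'}-\mathbf e_\gamma$ with $\gamma\in\mathbb H$ and $|\theta'-\theta|\le\eta v_n$. They have norm at most $C\eta$. By Lemma 1, their covering numbers are at most $\{Cn/(d\kappa)\}^C$.

Now (G1) and Lemma 2 give, with probability at least $1-3/n$,
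$$\sup_{\gamma\in\mathbb H}|Z(\gamma;\hat\theta)-G(\gamma)|\le C\eta\sqrt\Lambda .$$
Lemma 1 and (G1) also give $E\sup_\Gamma|G|\le C\sqrt\Lambda$. By (G2), the two distribution functions differ by at most $C\eta\Lambda+3/n\le C\Lambda^2/\sqrt N$. ∎

**Proof of Corollary 2.** Again assume $\sqrt N\ge C_0\Lambda^2$. Let $K_\theta$ be the distribution function of $\sup_\Gamma G^2$, which is continuous by (G2). Suppose $|\theta'-\theta|\le\eta v_n$. Replacing $\theta$ by $\theta'$ changes $N$, $d$ and $\Lambda$ by bounded factors, and it replaces $\mathbf e_\gamma$ by $D^{1/2}\tilde{\mathbf e}/|D^{1/2}\tilde{\mathbf e}|$. The preceding argument, applied to this vector, gives $\sup|K_{\theta'}-K_\theta|\le C\Lambda^2/\sqrt N$.

Apply Theorem 1 at $\theta'=\hat\theta$. On the event of Lemma 2 it yields
$$|p^*-\{1-K_\theta(T_\Gamma)\}|\le C\Lambda^2/\sqrt N.$$
By Theorem 1 at $\theta$, the law of $K_\theta(T_\Gamma)$ is within $C\Lambda^2/\sqrt N$ of the uniform law in Kolmogorov distance. ∎

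**Proof of Corollary 1.** Under (B1) the $v_i$ are bounded away from zero. With probability tending to one, $N\ge cn$, $d\ge c$ and $\Lambda\le C\log n$, so the bound of Theorem 1 tends to zero. On compact $\Gamma$ the $a_i$ are uniformly bounded and uniformly Lipschitz in $\gamma$, and $|a|^2\ge cn$. Hence $\gamma\mapsto\mathbf e_\gamma$ is Lipschitz uniformly in $n$, and the processes $G$ are tight. Their covariances converge by the law of large numbers. ∎

## Appendix C: Proof of Theorem 2

Put $L=\log n$ and $x(u)=F^{-1}(e^{-u})$. Call a sequence of designs *regular* if $x_i=x(U_i)$ with $U_1\ge\dots\ge U_n$, and
$$|U_i-\log(n/i)|\le Ci^{-1/3},\qquad N\ge cn,\qquad d\ge c,\qquad\Lambda\le CL. \tag{C.1}$$
The bound on $N$ implies $m_i\le Cn^{-1/2}|m|$.

For a random sample we may take $e^{-U_i}=S_i/S_{n+1}$, where the $S_i$ are partial sums of standard exponentials. Since $\sup_ii^{1/3}|\log(S_i/i)|<\infty$ almost surely, (C.1) holds with probability arbitrarily close to one, for suitable constants and large $n$. The same is true of a resampled design, which has the form $x_{j_i}$ with $j_i=\lceil ne^{-U_i'}\rceil$ for an independent copy $U'$.

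It therefore suffices to treat deterministic regular designs. All estimates below are locally uniform in $\theta$, so by Lemma 2 they also cover both bootstraps. By Theorem 1, we may replace $T_{\mathbb H}$ by $\sup_{\mathbb H}G^2$. We shall approximate $G$ by a field that is stationary in $u$.

Let $W_t=\max(1,t)$ if $\xi=0$, and $W_t=1$ if $\xi>0$. Define unit vectors in $L^2(\mathbb R)$ by $f_{u,t}=k_t(u-\cdot)/\|k_t\|$.

**Lemma 3.** *We have $\|k_t\|^2\ge cW_t$ and*
$$k_t(w)+W_t|\partial_wk_t(w)|+\frac{1+t^2}{W_t}|\partial_tk_t(w)|\le Ce^{-c|w|/W_t}. \tag{C.2}$$
*The map $(u,t)\mapsto f_{u,t}$ is injective and $C^1$. Its Gram matrix is $\Sigma_\xi(t)$, which is nonsingular, and*
$$\|\partial_uf_{u,t}\|\le C/W_t,\qquad\|\partial_tf_{u,t}\|\le CW_t/(1+t^2). \tag{C.3}$$
*In particular, $0<A_\xi<\infty$.*

*Proof.* Write $q=q(t)$, $q'=q'(t)$, $z=z_\xi(w)$ and $p=t+z/(2q)$. Note that $z\ge w$. Differentiation gives
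$$\partial_w\log k_t=\frac12-\frac{(1+\xi z)q(p)}{2q},\qquad\partial_t\log k_t=q-q(p)\Big(1-\frac{zq'}{2q^2}\Big). \tag{C.4}$$
Also $\|k_t\|\ge1$, because $g_t\ge1$ on $(-\infty,0]$.

*Case $t\le-2$.* By (A.2) and (C.4), $|g_t'(z)|\le C\lambda(p)q(p)$ and
$$\partial_tg_t(z)=\frac{q}{\lambda(t)}\big[\lambda(p)\{1+pq(p)\}+\lambda(p)q(p)\,O(1+|z|)\big].$$
Here $q/\lambda(t)\le t^{-2}$. The functions $\lambda(p)\{1+pq(p)\}$ and $\lambda(p)q(p)$ are bounded on $\mathbb R$ and have Gaussian decay as $p\to\infty$. Moreover $p\ge z/2$ when $z\ge4$.

Thus $g_t+|g_t'|+t^2|\partial_tg_t|$ is at most $C(1+|z|)$ for $z\le4$, and at most $Ce^{-z}$ for $z\ge4$. Since $z\ge w$, and $|z|\le|w|$ for $w\le0$, this gives (C.2).

*Case $t\ge-2$.* Now $q\asymp\max(1,t)$. Using $q(p)-q=z/(2q)+\lambda(p)-\lambda(t)$, we obtain
$$\partial_t\log k_t=\lambda(t)-\lambda(p)-\frac{z\lambda(t)}2+\{q(p)-q\}\frac{zq'}{2q^2}=O\Big(\frac{1+z^2}{q^3}\Big).$$
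Only the term $\lambda(p)$ needs comment. Its bound is immediate if $t\le2$ or $p\ge t/2$. Otherwise $|z|\ge tq$, and then $\lambda(p)\le\lambda(t)+|z|/(2q)\le\lambda(t)+z^2/(2tq^2)$.

If $\xi>0$, then (C.2) follows from (A.1), (C.4) and the bound $(1+z^2)e^{(w-z)/2}\le Ce^{-c|w|}$.

If $\xi=0$, then $\log k_t$ and its derivative vanish at $w=0$. Its second derivative $-q'(p)/(4q^2)$ lies in $[-1/(4q^2),0]$, and is at most $-c/q^2$ for $|w|\le q$. Hence
$$e^{-w^2/(8q^2)}\le k_t(w)\le Ce^{-c|w|/q},\qquad|\partial_w\log k_t|\le|w|/(4q^2).$$
This gives (C.2) and the lower bound on $\|k_t\|$.

Continuous differentiability, the form of the Gram matrix and (C.3) follow from (C.2) by dominated convergence. The functions $1$, $q(p)$ and $zq(p)$ are linearly independent, and $\xi\ne-q'/(2q^2)$. So (C.4) shows that $\Sigma_\xi(t)$ is nonsingular.

Finally, $f_{u,t}$ has its unique mode at $u$, and $k_t(0)=1$. It therefore determines $u$ and $k_t$. It then determines $t$, because $-\log g_t(z)\sim z^2/(8q^2)$ as $z\to\infty$. ∎

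Write $\ell_u=\ell\{x(u)\}$. Fix $u_0$ so that, for $u\ge u_0$, the point $x(u)$ lies in the interval of (B2) and $\ell'\{x(u)\}\ge\xi/2$. For these $u$,
$$x'(u)=-\ell_u,\qquad(\log\ell_u)'=-\ell'\{x(u)\}=-\xi+O(u^{-\beta}). \tag{C.5}$$
As $\ell_u$ is nonincreasing and integrable, $\ell_u=O(1/u)$. Put $\nu=\beta/16$ and
$$\mathcal B=\{(u,t):\sqrt L\le u\le L-\sqrt L,\ W_t\le L^\nu\}.$$
Define $\gamma(u,t)$ by $\gamma_1=1/\{2q(t)\ell_u\}$ and $\gamma_0=t-\gamma_1x(u)$. Let $\iota:\mathbb R^n\to L^2(\mathbb R)$ be the isometry that sends the $i$th coordinate vector to the normalized indicator of $J_i=(\log\{n/(i+1)\},\log(n/i)]$.

**Lemma 4.** *For a regular design and large $n$, the following hold.*

*(a) The set $\mathbb H\setminus\gamma(\mathcal B)$ is a union of at most $CL^{1-\nu}$ sets, on each of which $E\sup|G|\le C$.*

*(b) For $(u,t)\in\mathcal B$ and $\mathbf e=\mathbf e_{\gamma(u,t)}$,*
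$$\|\iota\mathbf e-f_{u,t}\|\le L^{-\nu},\qquad n^{-1/2}\sum_i|\mathbf e_i|+\sum_{i\le\exp(\sqrt L/2)}\mathbf e_i^2\le e^{-cL^\nu}.$$

*Proof.* (a) For $\gamma\in\mathbb H$ let $P(u)=e^{-u/2}\lambda\{\gamma_0+\gamma_1x(u)\}$. On $[u_0,\infty)$ the derivative
$$(\log P)'(u)=-\tfrac12+\gamma_1\ell_u\,q\{\gamma_0+\gamma_1x(u)\} \tag{C.6}$$
is nonincreasing, so $P$ is log-concave. Let $u^*$ maximize $P$ on $[u_0,U_1]$. Let $W^*$ be one plus the length of the subinterval on which $P\ge P(u^*)/e$. Then $P(u)\le P(u^*)e^{1-|u-u^*|/W^*}$ on $[u_0,U_1]$. By (C.1), $a_i^2\asymp(n/i)P(U_i)^2$ whenever $U_i\ge u_0$.

We claim that $|a|^2\ge cnW^*P(u^*)^2$. If $W^*$ exceeds a large constant, sum over the $U_i$ in the subinterval; for these indices $\sum1/i\ge W^*-C$. Otherwise use the indices with $U_i\ge u^*$. There are at least $cne^{-u^*}$ of them, and each has $a_i^2\ge ce^{u^*}P(u^*)^2$. This proves the claim, and so
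$$\frac{a_i^2}{|a|^2}\le\frac{C}{iW^*}\,e^{-2|\log(n/i)-u^*|/W^*}+\frac Cn .$$
The last term covers the indices with $U_i<u_0$, for which $i\ge cn$.

Group the parameters $\gamma$ by the integer $j$ with $2^j\le W^*<2^{j+1}$ and by $\lfloor u^*/2^j\rfloor$. Each group has an envelope of bounded norm. Lemma 1 and (G1) then give $E\sup|G|\le C$ on each group.

It remains to count the groups that meet $\mathbb H\setminus\gamma(\mathcal B)$. Parameters with $u^*\notin[\sqrt L,L-\sqrt L]$ meet $O(\sqrt L)$ groups. For any other parameter, (C.6) vanishes at $u^*$, so $\gamma=\gamma(u^*,t)$ for some $t$. If $(u^*,t)\notin\mathcal B$, then $\xi=0$ and $t>L^\nu$. In that case, for $|u-u^*|\le L^\nu$, (C.5) gives
$$\ell_u/\ell_{u^*}=1+O(L^{\nu-\beta/2}),\qquad\gamma_1|x(u)-x(u^*)|\le C.$$
Thus (C.6) is $O(L^{-\nu})$ there, and $W^*\ge cL^\nu$. Only $O(L^{1-\nu})$ groups are this wide.

(b) Take $\gamma=\gamma(u,t)$. For $w\le u-u_0$ put
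$$z(w)=\frac{x(u-w)-x(u)}{\ell_u},\qquad\tilde k(w)=\frac{P(u-w)}{P(u)}=e^{w/2}g_t\{z(w)\}.$$
We have $z(0)=0$, $z'(0)=1$ and $(\log z')'\ge\xi/2$, so $z\ge z_{\xi/2}$. Lemma 3, with $\xi/2$ in place of $\xi$, gives $\tilde k(w)\le Ce^{-c|w|/L^\nu}$.

Let $Y=L^{2\nu}$. For $|w|\le2Y$, (C.5) gives $z(w)=z_\xi(w)\{1+O(YL^{-\beta/2})\}$. Both $z(w)$ and $z_\xi(w)$ are at least $w$, and $|z|e^{(w-z)/2}\le|w|+1$ for $z\ge w$. So (A.1) yields $|\tilde k(w)-k_t(w)|\le CY^2L^{-\beta/2}$.

On $J_i$, when $U_i\ge u_0$, the function $\iota a/[\sqrt nP(u)\omega\{x(u)\}]$ equals
$$\tilde k(u-U_i)\,\frac{\omega(x_i)}{\omega\{x(u)\}}\,\exp\{O(i^{-1/3})\}.$$
Within distance $Y$ of $u$ we have $i>\exp(\sqrt L/2)$, and the ratio of the $\omega$'s is $1+O(Y/\sqrt L)$. Since $k_t$ is uniformly Lipschitz, the function differs there from $k_t(u-\cdot)$ by $O(Y^2L^{-\beta/2})$. Elsewhere both functions have $L^2$ norm $O(e^{-cL^\nu})$; for $U_i<u_0$ we use the monotonicity of $a_i$. Hence
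$$\big\|\iota a/|a|-f_{u,t}\big\|=O(Y^{5/2}L^{-\beta/2})=O(L^{-3\nu}).$$

At most $ne^{-\sqrt L/2}$ of the intervals $J_i$ come within distance $Y$ of $u$. The Cauchy–Schwarz inequality therefore gives $n^{-1/2}\sum_ia_i/|a|=O(e^{-cL^\nu})$. As $m_i\le Cn^{-1/2}|m|$, it follows that $|\mathbf e-a/|a||=O(e^{-cL^\nu})$. All assertions of (b) follow. ∎

**Completion of the proof.** Fix $z$ and let $r^2=2\log L+\log\log L+z$. Then
$$Lre^{-r^2/2}\to\sqrt2\,e^{-z/2}. \tag{C.7}$$

*Step 1: passing to the stationary field.* By Lemma 4(a) and (G1), $|G|$ exceeds $r$ outside $\gamma(\mathcal B)$ with probability at most $CL^{1-\nu}e^{-(r-C)^2/2}\to0$.

Realize $G(\gamma)$ as $X(\iota\mathbf e_\gamma)$, where $X$ is isonormal on $L^2(\mathbb R)$. By Lemma 1 and (C.3), the families $\{\iota\mathbf e_\gamma\}$ and $\{f_{u,t}:(u,t)\in\mathcal B\}$ have covering numbers at most $(CL/\kappa)^C$. Lemma 4(b) and (G1) give
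$$\sup_{\mathcal B}|G\{\gamma(u,t)\}-X(f_{u,t})|=O_p(L^{-\nu}\sqrt{\log L})=o_p(1/r).$$
So it suffices to find the limit of $\Pr\{\sup_{\mathcal B}|X(f_{u,t})|\le r\}$.

*Step 2: removing large $|t|$.* Suppose a family of unit vectors is 1-Lipschitz in each coordinate on a rectangle with sides $l_1,l_2$. Then
$$\Pr(\sup|X|>r)\le C(1+l_1r)(1+l_2r)\,r^{-1}e^{-r^2/2}. \tag{C.8}$$
To see this, take a cell of side at most $1/r$ with center $f_0$. On it $|X(f)|\le|X(f_0)|+S$, where $S=\sup|X(f-\langle f,f_0\rangle f_0)|$ is independent of $X(f_0)$. After rescaling by $r$, (G1) gives $Ee^{2rS}\le C$. Now use $\Phi(S-r)\le\Phi(-r)e^{2rS}$ and sum over the cells.

Fix $M\ge1$. By (C.3), in the coordinates $(u,1/t)$, the region $t<-M$ satisfies (C.8) with $l_1=CL$ and $l_2=C/M$. So does the region $t>M$ when $\xi>0$. When $\xi=0$, split $M<t\le L^\nu$ into the pieces $2^jM<t\le2^{j+1}M$, for which $l_1=CL/(2^jM)$ and $l_2=C$. By (C.7), the probability of an exceedance with $|t|>M$ is at most $C/M+o(1)$ in either case.

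*Step 3: the strip $|t|\le M$.* Divide the range of $u$ into blocks of fixed length $B$, separated by gaps of length one. By (C.8), the gaps and any incomplete block contribute at most $C_M/B+o(1)$.

Let $A^{(M)}=\int_{-M}^M(\det\Sigma_\xi)^{1/2}\,dt$. By (G3), the probability that $|X|$ exceeds $r$ on one block is asymptotic to
$$2BA^{(M)}(2\pi)^{-3/2}re^{-r^2/2}.$$
Here exceedances of both signs in one block are negligible. Indeed, all correlations are nonnegative, so $X(f)-X(f')$ has variance at most 2, and its supremum exceeds $2r$ with probability at most $e^{-(2r-C)^2/4}$.

Replace each block by a grid of mesh $r^{-4}$. By (G1), this changes the block supremum by more than $r^{-2}$ with probability at most $e^{-cr^4}=o(1/L)$. A shift of $r^{-2}$ in the level does not affect (C.7).

By (C.2), injectivity and compactness, points at distance $l\ge1$ in $u$ have correlation at most $\min(\varrho_0,Ce^{-cl})$, for some $\varrho_0<1$. By (G4), treating the blocks as independent costs at most $CLr^{16}e^{-r^2/(1+\varrho_0)}\to0$. The probability of no exceedance on the blocks therefore tends to
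$$\exp\Big\{-\frac{B}{B+1}\,\pi^{-3/2}A^{(M)}e^{-z/2}\Big\}.$$
Let $B\to\infty$, and then $M\to\infty$. ∎

## Appendix D: Proof of Theorem 3

We again fix a regular sequence of designs, now contained in a compact subset of $(0,\infty)$. By symmetry we take $\rho>0$.

Put $\rho_i=\rho s_i/\sqrt{v_i}$ and $\lambda_i=\lambda(t_i)$. Given publication,
$$\frac{y_i-\mu-\rho\bar b}{\sqrt{v_i}}=\Delta\,\mathbf e_{\gamma,i}+\varepsilon_i,\qquad\varepsilon_i=\rho_i(\delta_i-\lambda_i)+(1-\rho_i^2)^{1/2}\zeta_i. \tag{D.1}$$
All $\delta_i$ and $\zeta_i$ are independent. Each $\zeta_i$ is standard normal, and $\delta_i$ is standard normal conditioned to exceed $-t_i$. The variable $V=\delta_i-\lambda_i$ has mean zero and variance $q'(t_i)$. Its cumulant generating function has second derivative $q'(t_i+\cdot)\le1$, so $Ee^{zV}\le e^{z^2/2}$.

### Proof of (b)

Fix a null mean $\mu_0$ and put $\Delta=R_n+h$. Let $K=\lfloor L/(8\log^2L)\rfloor$. For $1\le j\le K$ define
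$$u_j=L/8+j\log^2L,\qquad\gamma^{(j)}=\gamma(u_j,0),\qquad\mathbf e^{(j)}=\mathbf e_{\gamma^{(j)}}.$$
At $\gamma^{(j)}$ we have $|\Pi a|^2\ge cne^{-u_j}\ge cn^{3/4}$. So the signal $\Delta$ is attained with $\rho=O(\Delta n^{-3/8})$. Choose $\mu=\mu_0-\rho\bar b$ for each $j$.

Let $V'$ be an independent copy of $V$. By Mehler's formula and the sub-Gaussian bound, the chi-squared divergence of the law of $\varepsilon_i$ from $N(0,1)$ satisfies
$$1+\chi^2\le(1-\rho_i^4)^{-1/2}E\exp\Big(\frac{\rho_i^2VV'}{1-\rho_i^4}\Big)\le1+C\rho^4.$$
Since $n\rho^4\to0$, the standardized data under the $j$th alternative are within $o(1)$ of $N(\Delta\mathbf e^{(j)},I_n)$ in total variation, uniformly in $j$.

Let $X_j$ be the inner product of the standardized data with $\mathbf e^{(j)}$. Under the null these are standard normal. By Lemma 4(b) and (C.2), their correlations are $O(L^{-\nu})$. For fixed $\kappa>0$ put
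$$\mathcal L=\frac1K\sum_je^{\Delta X_j-\Delta^2/2}\,1(X_j\le R_n-\kappa).$$
Then $E_0\mathcal L=\Phi(-h-\kappa)$. Since $\Delta^2L^{-\nu}\to0$, exponential tilting shows that the expected product of two distinct summands tends uniformly to $\Phi(-h-\kappa)^2$. The diagonal terms contribute to $E_0\mathcal L^2$ the amount
$$K^{-1}e^{\Delta^2}\Phi(R_n-\kappa-2\Delta)\le C(\log L)^2e^{-\kappa R_n}\to0 .$$
So $\mathcal L\to\Phi(-h-\kappa)$ in $L^2$ under the null.

The average likelihood ratio of the Gaussian alternatives is at least $\mathcal L$. A test $\Psi$ of size at most $\alpha+o(1)$ therefore has average type II error at least
$$E_0\{(1-\Psi)\mathcal L\}-o(1)\ge(1-\alpha)\Phi(-h-\kappa)-o(1).$$
Let $\kappa\downarrow0$. ∎

### Proof of (a)

In view of (b) and Corollary 2, it suffices to bound the power from below along an arbitrary sequence in $\mathcal A_n(h)$. We may pass to subsequences.

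*Step 1: the critical value.* For any data, the first-order condition for $\hat\theta$ is
$$\sum_i(\hat\theta+s_i^2)^{-1}\ge\sum_i(y_i-\hat\mu)^2(\hat\theta+s_i^2)^{-2},$$
with equality if $\hat\theta>0$. As $\hat\theta+s_i^2\asymp1+\hat\theta$, it follows that
$$1+\hat\theta\asymp1+n^{-1}\sum_i(y_i-\bar y)^2. \tag{D.2}$$

The factor $v_n/s_n^2$ in $\Lambda$ was used only to bound $p_*=\log\{v_n/(\hat\theta+s_n^2)\}$ in Lemma 2. By (D.2), under the null $p_*\le C$ with probability tending to one, uniformly in $\theta\ge0$. For bounded designs, the bounds $N\ge cn$ and $d\ge c$ and the Lipschitz constant of $\log\omega$ are also uniform in $\theta\ge0$. Appendix C involves $\omega$ only up to a constant factor.

Hence the conditional limit in Theorem 2 is uniform over all $\theta\ge0$. Whatever the value of $\hat\theta$, the bootstrap critical value for $T_{\mathbb H}^{1/2}$ is then $r+o(1/r)$. Here $r$ is as in (C.7), with $z$ the $1-\alpha$ quantile of the limit law. Note that $r-R_n\to0$.

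*Step 2: coupling with null data.* Let $\delta_i^0$ be standard normal. Take $\delta_i=\delta_i^0$ if $\delta_i^0>-t_i$, and otherwise draw $\delta_i$ independently from its conditional law. Then $\operatorname{Var}(\delta_i-\delta_i^0)\le C\lambda_i^{1/2}$. For $t_i\ge0$ this follows from the Cauchy–Schwarz inequality and $\Phi(-t_i)\le C\lambda_i$. For $t_i<0$ the variance is at most 4 and $\lambda_i\ge\lambda(0)$.

Put $\varepsilon_i^0=\rho_i\delta_i^0+(1-\rho_i^2)^{1/2}\zeta_i$ and $\psi_i=\varepsilon_i-\varepsilon_i^0$. Then $\varepsilon^0\sim N(0,I_n)$, and the $\psi_i$ are independent and centered. Lemma 1 gives $\rho_i\lambda_i=\rho a_i\le\Delta/(d\sqrt i)$, so
$$E\psi_i^2\le C\min\{1,(\Delta^2/i)^{1/4}\}. \tag{D.3}$$

By (D.2), $1+\hat\theta\le C(1+\Delta^2/n)$ with probability tending to one. Suppose $\Delta\le n^{1/4}$. Then $|\Delta\mathbf e_\gamma+\psi|^2/n=O_p(n^{-1/8})$. Uniformly over bounded $\theta'$, minus twice the null profile log-likelihood therefore satisfies
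$$\frac{Q(\theta')}n=\frac1n\sum_i\Big\{\log(\theta'+s_i^2)+\frac{v_i}{\theta'+s_i^2}\Big\}+O_p(n^{-1/16}).$$
On bounded sets, the deterministic term exceeds its value at $\theta$ by at least $c(\theta'-\theta)^2$. Hence
$$\hat\theta-\theta=O_p(n^{-1/32})\qquad\text{if }\Delta\le n^{1/4}. \tag{D.4}$$

*Step 3: the score at the true $\gamma$.* By (B.2) and (D.1),
$$Z(\gamma;\hat\theta)=\rho I(\gamma;\hat\theta)^{1/2}+\langle\mathbf e_{\gamma,\hat\theta},\varepsilon\rangle .$$
The first term is $\Delta\{1+O_p(n^{-1/32})\}$ if $\Delta\le n^{1/4}$. Otherwise it is at least $c\Delta(1+\Delta^2/n)^{-1/2}\ge cn^{1/4}$, with probability tending to one.

For bounded designs, differentiation gives
$$|\partial_{\theta'}\mathbf e_{\gamma,\theta'}|\le C(1+\theta')^{-3/2}\qquad(\gamma\in\mathbb H,\ \theta'\ge0). \tag{D.5}$$
Integrating, and using $\operatorname{Var}\varepsilon_i\le1$, shows that the second term is $O_p(1)$. So the power tends to one if $\Delta-R_n\to\infty$.

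Assume from now on that $\Delta-R_n\to h'\in[h,\infty)$. Then (D.4) and (D.5) give
$$Z(\gamma;\hat\theta)=\Delta+\langle\mathbf e_\gamma,\varepsilon\rangle+o_p(1).$$
We have $|\mathbf e_{\gamma,i}|\le C(a_i/|a|+n^{-1/2})\le C(\lambda_i/\Delta+n^{-1/2})$, and $\lambda^2q'$ is bounded by (A.2). Hence the standard deviations of the non-Gaussian summands $\mathbf e_{\gamma,i}\rho_i(\delta_i-\lambda_i)$ tend to zero uniformly.

These summands have log-concave laws, so their third absolute moments are at most a constant times the cubes of their standard deviations. By Lyapunov's theorem, along a subsequence $\langle\mathbf e_\gamma,\varepsilon\rangle$ converges to $N(0,\sigma^2)$ for some $\sigma\in[0,1]$. As $h'\ge h>0$,
$$\limsup\Pr\{\Delta+\langle\mathbf e_\gamma,\varepsilon\rangle\le r+o(1)\}\le\Phi(-h). \tag{D.6}$$

*Step 4: the score elsewhere.* Fix $\kappa>0$. Appendix C provides a number $M$ and a set $\mathcal G$ of at most $L^2$ points $\gamma'=\gamma(u,t)$, with $(u,t)\in\mathcal B$ and $|t|\le M$, such that
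$$\limsup\Pr\Big\{\max_{\gamma'\in\mathcal G}|\langle\mathbf e_{\gamma'},\varepsilon^0\rangle|\le r+o(1/r)\Big\}\le1-\alpha+\kappa. \tag{D.7}$$

Let $i_0=\lfloor\exp(\sqrt L/2)\rfloor$. Let $\mathcal V$ be the span of $\mathbf e_\gamma$ and the first $i_0$ coordinate vectors. It is spanned by those coordinate vectors and at most one unit vector $\mathbf v$ orthogonal to them. By (C.2) and the Cauchy–Schwarz inequality,
$$\sum_{j\in\mathbb Z}\ \sup_{u\in[j,j+1],\,|t|\le M}\langle f_{u,t},\iota\mathbf v\rangle^2\le C .$$
So the supremum exceeds $L^{-2\nu}$ on at most $CL^{2\nu}$ unit intervals. Remove the corresponding points from $\mathcal G$. By (C.8) and Step 1 of Appendix C, (D.7) remains true.

By Lemma 4(b), each remaining $\mathbf e_{\gamma'}$ has a projection on $\mathcal V$ of norm at most $3L^{-\nu}$. By Lemma 4(b) and (D.3), $\operatorname{Var}\langle\mathbf e_{\gamma'},\psi\rangle=O(e^{-cL^\nu})$. Combining these facts with (B.2), (D.4), (D.5) and a union bound over $\mathcal G$ gives
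$$\max_{\gamma'\in\mathcal G}\big|Z(\gamma';\hat\theta)-\langle\mathbf e_{\gamma'},\varepsilon^\perp\rangle\big|=o_p(1/r),\qquad\max_{\gamma'\in\mathcal G}|\langle\mathbf e_{\gamma'},\varepsilon^0-\varepsilon^\perp\rangle|=o_p(1/r),$$
where $\varepsilon^\perp$ is the projection of $\varepsilon^0$ on $\mathcal V^\perp$.

On the other hand, (D.3) gives
$$\langle\mathbf e_\gamma,\varepsilon\rangle=\langle\mathbf e_\gamma,\varepsilon^0\rangle+\sum_{i\le i_0}\mathbf e_{\gamma,i}\psi_i+o_p(1),$$
and the sum of the first two terms on the right is independent of $\varepsilon^\perp$. Acceptance requires the score to stay below the critical value both at $\gamma$ and on $\mathcal G$. By (D.6), (D.7) and this independence, its probability is at most $(1-\alpha+\kappa)\Phi(-h)+o(1)$. Let $\kappa\downarrow0$. ∎

### Proof of (c)

Use the first alternative from the proof of (b). Up to $o(1)$ in total variation, the standardized data are $\Delta\mathbf e^{(1)}+\varepsilon^0$.

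For $\gamma$ in a compact set $\Gamma$, we have $|\mathbf e_{\gamma,i}|\le Cn^{-1/2}$. Lemma 4(b) then gives $\sup_\Gamma\Delta|\langle\mathbf e_\gamma,\mathbf e^{(1)}\rangle|\to0$. By (D.4) and the argument for Theorem 1,
$$T_\Gamma^{1/2}=\sup_\Gamma|\langle\mathbf e_\gamma,\varepsilon^0\rangle|+o_p(1).$$
By (D.4) and the argument for Corollary 2, the bootstrap distribution function is uniformly within $o_p(1)$ of $K_\theta$. Finally, $E\sup_\Gamma|G|\le C$ by Lemma 1 and (G1). So (G2) shows that the rejection probability tends to $\alpha$. ∎
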